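# On the convergence of best reply and gradient systems without smoothness: a sharp threshold and a uniform rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Corchón and Mas-Colell proved that a smooth two-player adjustment process with negative trace and nondegenerate equilibria converges. We show that, for any number of players with compact intervals of strategies, every trajectory of an inward-pointing, uniformly area-contracting system converges to a single equilibrium, provided that the vector field is Dini continuous. With two players the Dini condition is exact: every concave modulus of continuity that violates it admits a counterexample. We then bound the speed of convergence for two players. Under best reply dynamics on the unit square, with unit speeds and arbitrary continuous reaction functions, the total time spent farther than $\delta$ from either reaction curve is at most $C\delta^{-1}\log(1/\delta)$ for $\delta\le 1/2$, where $C$ is an absolute constant. The bound extends to unequal speeds and to gradient dynamics with strongly concave payoffs. The power of $\delta$ is optimal, and so is the logarithm when speeds may differ.

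*Keywords:* Best reply; Gradient; Area contraction; Dini continuity; Rate of convergence

*JEL classification:* C62; C73

## 1. Introduction

The use of area contraction to exclude cycles goes back to Bendixson (1901). Keenan and Rader (1985) applied the idea to price adjustment, and Corchón and Mas-Colell (1996) applied it to games. The latter showed that, with two players and one-dimensional strategies, best reply and gradient dynamics converge if the vector field is continuously differentiable and its equilibria are nondegenerate. For such fields nondegeneracy is known to be unnecessary. This follows from the convergence theorems of Smith (1986) and Li and Muldowney (1995), which hold in any dimension (see also McCluskey and Muldowney, 1998). Two recent contributions weaken differentiability. Anikushin (2026) shows that, for a continuous semiflow with a one-dimensional attractor whose first cohomology vanishes, limit sets consist of equilibria. When equilibria form a continuum, he appeals to center manifold theory to obtain a single limit. Ghosh (2026, Theorem 3.1), the work closest to ours, proves that two-player best reply dynamics with scalar strategies converge to a single equilibrium whenever the reaction functions are continuous. That theorem is qualitative. Rates are known for games with additional structure, such as zero-sum games (Hofbauer and Sorin, 2006) and socially concave games (Ghosh, 2026).

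Two questions remain. How much regularity does the general convergence theorem need? And how long can the players stay out of equilibrium?

We show that Dini continuity, which is weaker than Hölder continuity of any exponent, suffices for convergence of a uniformly area-contracting system on an invariant box (Proposition 1). The number of players is arbitrary, equilibria may form a continuum, and solutions need not be unique. With two players no concave modulus outside the Dini class suffices (Proposition 2).

We then consider two players, each of whose velocities is strongly decreasing in that player's own strategy. We bound the total time spent away from the reaction curves by a quantity that involves *no derivative and no modulus of continuity* (Proposition 3). In particular, take any game on the unit square with 1-Lipschitz payoffs and unique best replies. Best reply dynamics with unit speeds spend time $O(\varepsilon^{-1}\log(1/\varepsilon))$ outside the set of $\varepsilon$-Nash equilibria. We know of no earlier bound that is uniform over this class. The order is exact for the faster player when speeds may differ, and exact up to the logarithm for equal speeds (Proposition 4). With smooth payoffs that are concave in own strategies, the logarithm can be removed from the bound for $\varepsilon$-equilibria (Proposition 5).

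Three ingredients of the proofs are borrowed. Transporting a spanning surface by the flow is the method of Smith and of Li and Muldowney. The trapping regions in Proposition 3 come from Poincaré–Bendixson theory. Flux across closed curves is also the tool that Ghosh uses in the nonsmooth case. What we add is an induction over scales in Proposition 1 and a count of loops by the decay of their flux in Proposition 3.

## 2. The model

Player $i=1,\dots,n$, where $n\ge2$, chooses $s_i\in[a_i,b_i]$, with $a_i<b_i$. Let $S$ be the product of these intervals. Strategies evolve according to

$$\dot s=G(s),\tag{1}$$

where $G:S\to\mathbb R^n$ is continuous. An *equilibrium* is a zero of $G$. A *trajectory* is any solution $s:[0,\infty)\to S$. Several trajectories may start at the same point.

A *modulus* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We fix one such that $|G(p)-G(q)|\le\omega(|p-q|)$ on $S$. For a differentiable field, $\lambda_1\ge\lambda_2$ denote the two largest eigenvalues of the symmetric part of its Jacobian. We use the following hypotheses.

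**(B)** $G_i\ge0$ on the face $s_i=a_i$ and $G_i\le0$ on the face $s_i=b_i$, for every $i$.

**(N\*)** For some $\mu>0$, $G$ is a uniform limit on $S$ of $C^1$ fields satisfying $\lambda_1+\lambda_2\le-\mu$ on $S$.

**(D\*)** $\int_0^1\omega(r)\,dr/r<\infty$.

By Peano's theorem and (B), a trajectory starts at every point. If $n=2$, then $\lambda_1+\lambda_2$ is the trace of the Jacobian, and (N\*) says exactly that $\operatorname{div}G\le-\mu$ in the sense of distributions. Suitable approximations are

$$(1-\epsilon)^{-1}\int G((1-\epsilon)s+\epsilon p)\,k(p)\,dp,$$

where $k$ is a smooth probability density supported in the interior of $S$. The hypotheses of Corchón and Mas-Colell therefore imply ours.

For the rate of convergence we use a condition on each player separately.

**(M)** $n=2$, and there are $\mu_1,\mu_2>0$ such that $G_i(s)+\mu_is_i$ is nonincreasing in $s_i$.

This implies (N\*) with $\mu=\mu_1+\mu_2$. It holds in the two leading examples:

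1. *Best reply dynamics*, $G_i(s)=\mu_i(\beta_i(s_{-i})-s_i)$, with continuous reaction functions $\beta_i$ taking values in $[a_i,b_i]$.
2. *Gradient dynamics*, in which $G_i$ is a positive multiple of a continuous marginal payoff $\partial u_i/\partial s_i$, and $u_i$ is uniformly strongly concave in $s_i$.

We write $|v\wedge w|$ for the area of the parallelogram spanned by $v$ and $w$, and $r_+=\max\{r,0\}$.

**Proposition 1.** *Under (B), (N\*) and (D\*), every trajectory converges to an equilibrium.*

**Proof.** The letter $C$ denotes constants that depend only on $n$. Hypothesis (D\*) is used only in Step 4.

*Step 1: closed curves.* Let $H$ be a $C^1$ field such that $|DHv\cdot w-DHw\cdot v|\le\Lambda|v\wedge w|$ on $S$ for all $v,w$. We claim that every closed Lipschitz curve $\gamma:[0,1]\to S$ satisfies

$$\Big|\oint_\gamma H\cdot d\gamma\Big|\le\frac{\Lambda}{\mu}\int_0^1|G(\gamma)\wedge\gamma'|\,d\tau.\tag{2}$$

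Let $s^\circ$ be the center of $S$. Subtract $\epsilon_k(s-s^\circ)$ from the $k$th approximating field in (N\*), with $\epsilon_k\to0$ slowly enough. This preserves the eigenvalue bound and makes (B) strict. Since (2) is preserved under uniform limits of $G$, we may assume that $G$ is $C^1$ and that its flow $\phi_t$ maps $S$ into itself.

The logarithmic derivative of $|D\phi_tv\wedge D\phi_tw|$ is $e_1\cdot DGe_1+e_2\cdot DGe_2$, where $e_1,e_2$ is an orthonormal basis of the plane spanned by the two vectors. This is at most $\lambda_1+\lambda_2$, so

$$|D\phi_tv\wedge D\phi_tw|\le e^{-\mu t}|v\wedge w|.$$

We have $\partial_t\phi_t(p)=D\phi_t(p)G(p)$. Hence the surface $(t,\tau)\mapsto\phi_t(\gamma(\tau))$, $0\le t\le T$, has area at most $\mu^{-1}\int|G(\gamma)\wedge\gamma'|$. Cap it with the image under $\phi_T$ of the cone over $\gamma$ with vertex $s^\circ$. The area of the cap tends to zero as $T\to\infty$, and Stokes' theorem gives (2).

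Now close the piece of a trajectory over $[t_0,t_1]$ by its chord. Let $c$ be the length of the chord and $m$ the maximum of $|G|$ on it. Only the chord contributes to the right side of (2), so

$$\Big|\int_{t_0}^{t_1}H(s)\cdot\dot s\,dt\Big|\le c\Big(\sup|H|+\frac{\Lambda m}{\mu}\Big).\tag{3}$$

By mollification, (3) holds for Lipschitz $H$, with $\Lambda=2\operatorname{Lip}H$. Taking instead $H=\chi\nabla f$, where $0\le\chi\le1$ and $\operatorname{Lip}f\le1$, gives

$$\Big|\int_{t_0}^{t_1}\chi(s)\,(f\circ s)'\,dt\Big|\le c\Big(1+\frac{m\operatorname{Lip}\chi}{\mu}\Big).\tag{4}$$

This too extends from smooth to Lipschitz $\chi$ and $f$. Under mollification $\chi$ converges uniformly, while $(f\circ s)'$ stays bounded and converges weakly.

*Step 2: fast motion.* Given $\rho>0$, call a time $t$ *$\rho$-slow* if $|G(s(t))|\le4\omega(\rho)$, and *$\rho$-fast* otherwise. Let $F_\rho$ be the integral of $|\dot s|$ over the $\rho$-fast times in $[t_0,t_1]$.

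Extend $G$ to $\mathbb R^n$ by composing it with the projection on $S$, and mollify at scale $\rho$. This gives a field $G^\rho$ with $|G^\rho-G|\le\omega(\rho)$ and $\operatorname{Lip}G^\rho\le C\omega(\rho)/\rho$. Put

$$H=q\big(G^\rho/\omega(\rho)\big),\qquad q(v)=\min\{1,(|v|-1)_+\}\frac{v}{|v|},\quad q(0)=0.$$

Then $|H|\le1$, $\operatorname{Lip}H\le C/\rho$ and $H\cdot G\ge0$. Where $|G|>4\omega(\rho)$ we have $H\cdot G\ge|G|-2\omega(\rho)\ge|G|/2$. By (3),

$$F_\rho\le Cc\Big(1+\frac{m}{\mu\rho}\Big).\tag{5}$$

Two facts follow.

(a) If $s(t_0)=s(t_1)$, then $F_\rho=0$ for all $\rho$, so $s$ is constant on $[t_0,t_1]$.

(b) For each $\rho$, the bound (5) is uniform in $t_1$, so there are arbitrarily late $\rho$-slow times. Hence some limit point of the trajectory is an equilibrium.

*Step 3: passing from one scale to the next.* Call $[t_0,t_1]$ a *$\rho$-return* if both endpoints are $\rho$-slow and $|s(t_0)-s(t_1)|\le\rho$. Put $e(\rho)=\rho+\omega(\rho)/\mu$. On a $\rho$-return we have $c\le\rho$ and $m\le5\omega(\rho)$, so (5) yields

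$$F_{\rho/2}\le Ce(\rho).\tag{6}$$

Fix a $\rho$-return and a time $t_*$ in it. Let $R$ be the least of the following numbers:

- $|s(t_*)-s(t_0)|$;
- $|s(t_0')-s(t_0)|$, where $[t_0',t_1']\subset[t_0,t_1]$ ranges over the $(\rho/2)$-returns containing $t_*$.

The minimum exists by compactness. We claim that $R\le Ce(\rho)$.

Let $A$ be the set of points $s(t)$ such that $t\in[t_0,t_*]$ is $(\rho/2)$-slow and $|s(t)-s(t_0)|<R$. Define

$$f(p)=\min\{|p-s(t_0)|,R\},\qquad \chi(p)=\big(1-2\operatorname{dist}(p,A)/\rho\big)_+,$$

with $\chi=0$ if $A$ is empty. Almost everywhere on the set where $f\circ s=R$, we have $(f\circ s)'=0$.

Consider a $(\rho/2)$-slow time $t\in[t_0,t_1]$ with $f(s(t))<R$. If $t\le t_*$, then $\chi(s(t))=1$. If $t>t_*$, then $\chi(s(t))=0$. Otherwise $t$ would end a $(\rho/2)$-return that contains $t_*$ and starts at a point of $A$, contrary to the definition of $R$.

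Thus replacing $\chi(s(t))$ in (4) by the indicator of $[t_0,t_*]$ changes the integral by at most $F_{\rho/2}$. By (4) and (6),

$$R=\int_{t_0}^{t_*}(f\circ s)'\,dt\le10e(\rho)+F_{\rho/2}\le Ce(\rho).$$

*Step 4: summing over scales.* Suppose that $t_*\in(t_0,t_1)$ and $G(s(t_*))\ne0$. By Step 3, either $s(t_*)$ is within $Ce(\rho)$ of $s(t_0)$, or $t_*$ lies in a $(\rho/2)$-return whose initial point is within $Ce(\rho)$ of $s(t_0)$. In the second case, repeat the argument with the new return.

The process stops. Indeed, $|G(s(t))|$ is bounded away from zero on a fixed interval around $t_*$. For large $k$, this interval consists of $2^{-k}\rho$-fast times, so it lies inside any $2^{-k}\rho$-return containing $t_*$. This is incompatible with (6), because $e(2^{-k}\rho)\to0$. Consequently

$$|s(t_*)-s(t_0)|\le C\sum_{k\ge0}e(2^{-k}\rho)\le C\Big(\rho+\frac1\mu\int_0^{2\rho}\frac{\omega(r)}{r}\,dr\Big).\tag{7}$$

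The trajectory is constant on every interval where $G(s)=0$. By continuity, (7) therefore holds for all $t_*\in[t_0,t_1]$.

Let $p$ be the equilibrium given by (b). There are arbitrarily late times at which $|s(t)-p|\le\rho/2$, and any two of them bound a $\rho$-return. So a tail of the trajectory lies in a ball whose radius is the right side of (7). By (D\*) this radius tends to zero with $\rho$. Hence $s(t)\to p$. $\square$

With two players, (D\*) cannot be weakened.

**Proposition 2.** *Let $\omega$ be a concave modulus with $\int_0^1\omega(r)\,dr/r=\infty$. There is a two-player gradient system, with payoffs concave in own strategies, that has modulus $\omega$, satisfies (B) and (N\*), and has a trajectory whose limit set is a nondegenerate segment.*

**Proof.** Write $s=(x,y)$ and take $S=[-2,2]\times[0,1]$. Set $y_0=1$ and choose $y_{j+1}\in(0,y_j)$ so that

$$\int_{y_{j+1}}^{y_j}\omega\big(\min\{y-y_{j+1},\,y_j-y\}\big)\frac{dy}{y}=1.$$

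This is possible because the integral is continuous in $y_{j+1}$, vanishes at $y_{j+1}=y_j$, and tends to infinity as $y_{j+1}\downarrow0$. Moreover $y_j\to0$, since otherwise these integrals would have a finite sum.

Put $g(0)=0$ and $g(y)=(-1)^j\omega(\min\{y-y_{j+1},y_j-y\})$ on $[y_{j+1},y_j]$. A concave modulus is subadditive, so $g$ has modulus $2\omega$. Consider the payoffs

$$u_1=xg(y)-\tfrac12\omega(1)(|x|-1)_+^2,\qquad u_2=-\tfrac12y^2.$$

Their gradient system is

$$\dot x=g(y)-\omega(1)\operatorname{sgn}(x)(|x|-1)_+,\qquad \dot y=-y.$$

It satisfies (B), and it satisfies (N\*) with $\mu=1$. Since $r/\omega(r)$ is bounded on bounded sets, a small positive multiple of this field has modulus $\omega$. Taking such a multiple only rescales time.

The trajectory from $(0,1)$ is $y(t)=e^{-t}$, $x(t)=\int_{y(t)}^1g(r)\,dr/r$. Its first coordinate moves from $0$ to $1$ and back infinitely often. The limit set is $[0,1]\times\{0\}$. $\square$

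We do not know whether (D\*) is also necessary when $n\ge3$.

In this example the first player's payoff is not strongly concave. Under (M) no condition on the modulus is needed, and convergence can be quantified. From now on $S=[0,1]^2$, which an affine change of units achieves without affecting (M). We write

$$s=(x,y),\qquad\mu=\mu_1+\mu_2,\qquad V=\max\Big\{\mu,\ \max_S(|G_1|+|G_2|)\Big\}.$$

For best reply dynamics $V=\mu$, whatever the reaction functions.

Under (B) and (M), $G_i(\cdot,s_{-i})$ has a unique zero $\beta_i(s_{-i})$, which is continuous in $s_{-i}$. The *reaction curve* of player $i$ is $Z_i=\{G_i=0\}$. Let $d_i(s)$ be the distance from $s$ to $Z_i$ in the maximum norm $\|\cdot\|$. Then $|G_i|\ge\mu_id_i$. Given a trajectory, let $T_i(\delta)$ be the Lebesgue measure of $\{t\ge0:d_i(s(t))>\delta\}$.

**Proposition 3.** *There is an absolute constant $C$ such that, for every continuous $G$ on $[0,1]^2$ satisfying (B) and (M), every trajectory and every $\delta\in(0,1/2]$,*

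$$\mu_iT_i(\delta)\le C\,\frac{V}{\mu\delta}\,\log\frac{V}{\mu_i\delta},\qquad i=1,2.\tag{8}$$

*Moreover, the trajectory converges to an equilibrium.*

For best reply dynamics the last sentence is the theorem of Ghosh (2026).

**Proof.** Take $i=1$, put $h=\delta/3$ and fix a finite horizon $T$.

*Step 1: gates.* Partition the range $[0,1]$ of $y$ into consecutive intervals of length $h$, the last possibly shorter. Call them *rows*. There are at most $2/h$ of them.

Given $\theta\in(0,h)$, a *gate* is a segment $\sigma=\{\xi\}\times J$ that contains a point with $d_1>\delta$, where $J$ is a row and $\xi\in(\theta+h\mathbb Z)\cap(0,1)$. On the points of $S$ within distance $h$ of a gate, in the maximum norm, we have $d_1>h$. There $G_1$ has constant sign and $|G_1|>\mu_1h$. The side of the gate to which $G_1$ points is called *downstream*.

Let $N_\sigma$ be the number of times $t\le T$ with $s(t)\in\sigma$. It is finite because $G_1\ne0$ on the closure of $\sigma$. Let $v_\sigma=\inf_\sigma|G_1|$. Changing variables from $t$ to $x(t)$ and grouping abscissae modulo $h$ gives

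$$\operatorname{meas}\{t\le T:d_1(s(t))>\delta\}
=\int_0^1\sum_{\substack{t\le T:\ x(t)=\xi\\ d_1(s(t))>\delta}}\frac{d\xi}{|\dot x(t)|}
\le h\sup_\theta\sum_\sigma\frac{N_\sigma}{v_\sigma}.\tag{9}$$

Fix $\theta$. In a given row, order the gates with $G_1<0$ from left to right. By (M), the $j$th of them has $v_\sigma\ge j\mu_1h$. The same holds for the gates with $G_1>0$, ordered from right to left. Summing the harmonic series in each row, we obtain

$$\mu_1h\sum_\sigma\frac{N_\sigma}{v_\sigma}\le\frac4h\Big(1+\log\frac2h\Big)+N,\qquad N=\sum_\sigma(N_\sigma-1)_+.\tag{10}$$

Here $N$ is the number of pairs of consecutive visits to the same gate. It remains to bound $N$.

*Step 2: the flux of a loop.* Let $t<t'$ be such a pair. Fact (a) in the proof of Proposition 1 did not use (D\*). It shows that the trajectory is injective, apart from pauses at equilibria. In particular $s(t)\ne s(t')$.

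Call the open segment $I$ between these two points the *gap*. Together with $s([t,t'])$ it forms a rectifiable Jordan curve $\Gamma$, which we call a *loop*. Let $\Omega\subset S$ be its interior, $|\Omega|$ its area, and

$$\Phi=\int_I|G_1|\,dy.$$

Apply Green's theorem to the approximating fields of (N\*) and pass to the limit. The outward flux of $G$ across $\Gamma$ is then at most $-\mu|\Omega|$. The trajectory contributes nothing to this flux. Hence $\Omega$ lies on the downstream side of $I$, the exterior lies on the upstream side, and

$$\mu|\Omega|\le\Phi.\tag{11}$$

Let $\psi$ be Lipschitz with values in $[0,1]$. Each approximating field $\tilde G$ satisfies $\tilde G\cdot\nabla\psi\le-\operatorname{div}((1-\psi)\tilde G)$. The same argument, after mollifying $\psi$, gives

$$\iint_\Omega G\cdot\nabla\psi\le\int_I(1-\psi)|G_1|\,dy\le\Phi.\tag{12}$$

We also need a lower bound on $\Phi$. Put $\zeta(p)=(1-\|p-s(t)\|/h)_+$. On the support of $\zeta$ in $S$, $G_1$ has one sign and $|G_1|>\mu_1h$. Since $x(t')=x(t)$, the trajectory leaves this support before $t'$. Its speed is at most $V$, so $\int_t^{t'}\zeta(s)\,d\tau\ge h/(2V)$. As $dx=0$ on $I$, Green's theorem gives

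$$\frac{|\Omega|}{h}\ge\Big|\oint_\Gamma\zeta\,dx\Big|\ge\frac{\mu_1h^2}{2V}.$$

Together with (11), and the fact that $I$ has length at most $h$, this yields

$$\frac{\mu\mu_1h^3}{2V}\le\Phi\le Vh.\tag{13}$$

*Step 3: later gaps lie inside earlier loops.* Near $s(t')$, the curve $\Gamma$ consists of part of $I$ and an arc arriving from upstream. A small open downstream half-disc at $s(t')$ therefore misses $\Gamma$ and lies in $\Omega$. So the trajectory enters $\Omega$ just after $t'$.

It cannot leave $\Omega$. It cannot meet $s([t,t'])$ again, by (a), and it can reach $I$ only from the upstream side, which is exterior. The same reasoning in reverse time shows that the trajectory lies outside $\overline\Omega$ before $t$. Thus it never visits $I$.

Every gap is therefore an unvisited segment with visited endpoints. It follows that distinct gaps are disjoint, and that a gap meets no loop other than its own. Number the loops $1,\dots,N$ in order of their final times. If $l>j$, then $I_l$ misses $\Gamma_j$ and has an endpoint in $\Omega_j$. Hence

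$$I_l\subset\Omega_j\qquad(l>j).\tag{14}$$

*Step 4: the fluxes decay geometrically.* For a gate $\sigma=\{\xi\}\times J$, let $r=\pm(x-\xi)$, with the sign chosen so that $r>0$ downstream. For $\epsilon>0$ define

$$\psi_\sigma(x,y)=\Big(1-\frac{\operatorname{dist}(y,J)}{h}\Big)_+\Big(\min\Big\{\frac r\epsilon,\ 1-\frac rh\Big\}\Big)_+.$$

At any point of $S$, at most six of these functions are positive: two abscissae and three rows can contribute. With $\epsilon'=\epsilon h/(h+\epsilon)$, we have almost everywhere on $S$

$$G\cdot\nabla\psi_\sigma\ge\frac{|G_1|}{\epsilon}\mathbf 1_{\{y\in J,\ 0<r<\epsilon'\}}-\frac Vh\mathbf 1_{\{\psi_\sigma>0\}}.$$

Apply (12) on $\Omega_j$ to $\psi=\frac16\sum_\sigma\psi_\sigma$ and let $\epsilon\to0$. Since $\Omega_j$ is open and $G$ is continuous, Fatou's lemma and (11) give

$$\sum_\sigma\int_{\sigma\cap\Omega_j}|G_1|\,dy\le6\Phi_j+\frac{6V}{h}|\Omega_j|\le\frac{12V}{\mu h}\Phi_j.$$

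By (14) and the disjointness of the gaps, the left side is at least $\sum_{l>j}\Phi_l$. Put $W_j=\sum_{l\ge j}\Phi_l$ and $K=13V/(\mu h)$. Then $W_j\le K\Phi_j$, and so

$$W_{j+1}=W_j-\Phi_j\le(1-1/K)W_j.$$

If $N\ge1$, then (13) gives

$$\frac{\mu\mu_1h^3}{2V}\le W_N\le e^{-(N-1)/K}KVh.$$

Since $\mu\ge\mu_1$, we conclude that

$$N\le1+3K\log\frac{3V}{\mu_1h}.$$

This bound does not depend on $\theta$ or $T$. Substituting it in (10) and (9), and using $V/(\mu_1\delta)\ge2$, proves (8).

*Step 5: convergence.* The function $d_i(s(t))$ is Lipschitz in $t$, so (8) implies that it tends to zero. The limit set is thus a compact connected subset of $Z_1\cap Z_2$.

Suppose it is not a point. Its projection $X$ on the first axis is then a nondegenerate interval on which $\beta_1\circ\beta_2$ is the identity. Hence $\beta_2$ is strictly monotone on $X$, with inverse $\beta_1$ on $Y=\beta_2(X)$. The open rectangle $Q=\operatorname{int}X\times\operatorname{int}Y$ contains limit points, so the trajectory is in $Q$ at some time.

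Put $w=\beta_1(y)$. While the trajectory is in $Q$, $x$ increases and $w$ decreases whenever $x<w$, and the reverse holds whenever $x>w$. So $x-w$ cannot leave zero, and where it is zero the state is an equilibrium. Therefore $x$ and $w$ are monotone and stay between their values at the chosen time. The trajectory remains in a compact subset of $Q$ and converges, a contradiction. $\square$

Proposition 3 bounds the total time spent away from the reaction curves. It does not bound the date of the last departure, since a trajectory may linger near an unstable equilibrium.

To state the result in terms of payoffs, define the *regret*

$$r_i(s)=\max_{z}u_i(z,s_{-i})-u_i(s).$$

Suppose that payoffs are $L$-Lipschitz in the maximum norm and that best replies are unique, hence continuous. No concavity is required. The function $r_i$ is $2L$-Lipschitz and vanishes on $Z_i$, so $r_i\le2Ld_i$. For $0<\varepsilon\le L$, best reply dynamics with unit speeds therefore spend a total time of at most

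$$C\,\frac L\varepsilon\,\log\frac{4L}{\varepsilon}$$

outside the set of $\varepsilon$-Nash equilibria, with $C$ absolute. The next proposition gives lower bounds.

**Proposition 4.** *There is $c>0$ such that, for every sufficiently small $\delta$:*

*(i) some best reply dynamics on $[0,1]^2$ with $\mu_1=1\ge\mu_2$ has a trajectory with $T_1(\delta)\ge c\,\delta^{-1}\log(1/\delta)$;*

*(ii) some best reply dynamics on $[0,1]^2$ with $\mu_1=\mu_2=1$ has a trajectory with $T_1(\delta)\ge c\,\delta^{-1}$.*

**Proof.** Both trajectories start at the origin.

(i) Let $\tau=\frac13\log(1/\delta)$, which we may take to be at least $3$. Set $\mu_2=2\delta/\tau$ and $\beta_2\equiv1$. Then $y(t)=1-e^{-\mu_2t}$, and $\dot y\ge\delta/\tau$ up to the time $T=(\log2)/\mu_2$.

Choose a continuous function $b:\mathbb R\to[0,1]$ of period $4\tau$ that equals $1$ on $[\tau-2,\tau-1]$ and $0$ on $[\tau,4\tau]$. Define $\beta_1(y(t))=b(t)$ for $0\le t\le T$, and extend $\beta_1$ as a constant on $[1/2,1]$.

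Consider a full period within $[0,T]$ and measure time from its start. We have $x(\tau)\ge e^{-1}-e^{-2}>e^{-2}$. For $t\in[2\tau,3\tau]$ it follows that $x(t)>e^{-2-2\tau}>\delta$. At these times $\beta_1$ vanishes on $[y(t)-\delta,y(t)+\delta]\subset[y(\tau),y(4\tau)]$, so $d_1(s(t))>\delta$. There are $\lfloor(\log2)/(8\delta)\rfloor$ full periods, and each contributes $\tau$.

(ii) Take $\beta_1(z)=\beta_2(z)=\min\{1,z+3\delta\}$. For $t\le1/(3\delta)-1$ we have $x(t)=y(t)=3\delta t$ and $d_1(s(t))\ge3\delta/2$. $\square$

In case (i) we have $V=\mu\le2$, so the lower bound matches (8) up to a constant factor. For equal speeds we do not know whether the logarithm is needed. Both lower bounds also apply to regret, because the payoffs $u_i=-d_i$ are 1-Lipschitz, have best replies $\beta_i$, and satisfy $r_i=d_i$.

Finally, if payoffs are smooth and concave, regret is integrable. No lower bound on their curvature is needed.

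**Proposition 5.** *Let $u_1,u_2$ be $C^2$ on $[0,1]^2$ and concave in own strategies, with unique best replies. For any positive speeds, every trajectory of the best reply dynamics satisfies*

$$\int_0^\infty\big(\mu_1r_1(s)+\mu_2r_2(s)\big)\,dt\le\sum_{i=1}^2(\max u_i-\min u_i)+\max_S\Big|\frac{\partial^2(u_1-u_2)}{\partial x\,\partial y}\Big|.$$

**Proof.** Let $H=(\partial u_1/\partial x,\ \partial u_2/\partial y)$. In (2) we may take $\Lambda$ to be the last term of the asserted bound. By concavity,

$$H\cdot\dot s=\sum_i\mu_i\frac{\partial u_i}{\partial s_i}\,(\beta_i-s_i)\ge\mu_1r_1+\mu_2r_2.$$

Close the trajectory over $[0,T]$ by one horizontal and one vertical segment. Since $|G_i|\le\mu_i$, the integral on the right side of (2) is at most $\mu_2+\mu_1=\mu$. So the integral of $H$ around the closed curve is at most $\Lambda$ in absolute value. Along the horizontal segment the integral of $H$ is a difference of two values of $u_1$, and along the vertical segment it is a difference of two values of $u_2$. Letting $T\to\infty$ completes the proof. $\square$
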